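# Exact minimax risk and optimal biasing for negatively associated stratified size-biased samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Doosti and Dewan (2010) gave risk bounds for a linear wavelet estimator of a density when the sample is stratified, size-biased and associated within strata. We determine how far such bounds can be improved under negative association. We take a fixed number $M$ of independent strata of comparable sizes, total size $N$, and known positive Lipschitz biasing functions on $[0,1]$. The local minimax mean integrated squared error over a periodic Sobolev ball of order $s$ and squared radius $Q$ is asymptotically
$$\frac{1}{s+1}\,Q^{1/(s+1)}\,(sD/N)^{s/(s+1)},$$
where $D$ is an explicit functional of the design and of the centre $f_0$ of the ball. The infimum of $D$ over designs is $(\int f_0^{2/3})^3/(\pi^2M)$. Applying one linear smoother to the proportionally pooled, inverse-weighted sample forfeits the factor $1/M$.

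**Key words and phrases:** Negative association, size-biased sample, stratification, minimax lower bound, Pinsker constant, optimal design.

## 1 Introduction

For independent observations, the effect of size bias on density estimation is known exactly. Building on Pinsker (1980) and the local minimax approach of Golubev (1991), Efromovich (2004) showed that the rate $N^{-2s/(2s+1)}$ is unchanged and that the bias enters the constant through a single coefficient of difficulty. He also showed that, when the loss is taken over the whole support, no biasing function improves on direct sampling. Ramirez and Vidakovic (2010) studied wavelet estimators based on several strata, each with its own biasing function.

Doosti and Dewan (2010) allowed dependence within strata. One of their two models rests on the following notion; see Joag-Dev and Proschan (1983).

**Definition 1.1** *A random vector $(U_1,\dots,U_n)$ is negatively associated (NA) if*
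$$\mathrm{Cov}\{h_1(U_I),h_2(U_J)\}\le0$$
*for all disjoint index sets $I,J$ and all coordinatewise nondecreasing $h_1,h_2$ for which the covariance exists.*

By truncation, it suffices to check bounded $h_1,h_2$. Further upper bounds for NA size-biased data appear in Chesneau, Dewan and Doosti (2012), Liu and Xu (2014), Xu (2014) and, for regression, Kou and Chesneau (2022). We know of no counterpart of Efromovich's theorem in this literature.

We prove such a counterpart for $L_2$-loss, fixed $M$ and positive Lipschitz biasing functions. The rate is $N^{-s/(s+1)}$, and the coefficient of difficulty involves the distribution functions of the strata. This has consequences that a rate cannot show. Bias can now help, and $M$ well chosen strata are worth a single optimally biased sample $M$ times as large as their union. At the uniform density, the coefficient is $1/6$ for direct sampling, while its infimum over designs is $1/(\pi^2M)$.

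The main difficulty is the lower bound. The upper bound uses only pairwise covariance inequalities. To match its constant, we need samples that nearly exhaust those inequalities at one high frequency and still satisfy Definition 1.1 in full.

Section 2 introduces the model and the estimator, and constructs these samples. Section 3 gives the exact risk, the optimal design, and a lower bound for pooled estimators.

## 2 Preliminaries

Let $g_1,\dots,g_M$ be known, strictly positive Lipschitz functions on $[0,1]$. For a density $f$ on $[0,1]$, put $\mu_m(f)=\int g_mf$.

**Definition 2.1** *$\mathcal N(f)$ is the set of laws of $(Y_{mi}: i\le n_m,\ m\le M)$ under which the $M$ strata are independent, each stratum is NA, and each $Y_{mi}$ has density $g_mf/\mu_m(f)$.*

Throughout, $M$ is fixed, $N=\sum n_m\to\infty$ and $n_m/N\to\alpha_m>0$. The letter $C$ denotes constants that do not depend on $N$.

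Fix $s>0$ and $Q>0$. Write $h_k=\int_0^1h(x)e^{-2\pi\mathrm ikx}dx$ and $|h|_s^2=\sum_{k\in\mathbb Z}|2\pi k|^{2s}|h_k|^2$. Let $f_0$ be a continuous density on $[0,1]$, positive on $(0,1)$, with $|f_0|_s<\infty$. For $0<\rho\le1$, let $\mathcal F_\rho$ be the set of densities $f$ with
$$|f-f_0|_s^2\le Q,\qquad \|f-f_0\|_\infty\le\rho .$$
The maximal risk of an estimator and the minimax risk are
$$R_N(\hat f,\rho)=\sup_{f\in\mathcal F_\rho}\ \sup_{P\in\mathcal N(f)}\mathbf E_P\|\hat f-f\|_2^2,\qquad R_N(\rho)=\inf_{\hat f}R_N(\hat f,\rho).$$

Put $q_m=g_m/\mu_m(f_0)$ and $G_m(x)=\int_0^xq_mf_0$, and define
$$W_m=\frac{\alpha_mq_m^2}{G_m(1-G_m)},\qquad W=\sum_mW_m,\qquad D=\int_0^1\frac{dx}{W(x)}. \tag{2.1}$$
We call $D$ the coefficient of difficulty. Also put
$$\mathcal K(D)=\frac{Q^{1/(s+1)}(sD)^{s/(s+1)}}{s+1},\qquad \Omega=\Big(\frac{QN}{sD}\Big)^{1/(2s+2)},$$
so that
$$\frac{D\Omega^2}{N}=\frac{Q\Omega^{-2s}}{s},\qquad \frac{Q\Omega^{-2s}}{s+1}=\mathcal K(D)N^{-s/(s+1)}. \tag{2.2}$$

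**The estimator.** For $0<\tau<1/2$, let $\lambda_m=W_m/W$ on $[\tau,1-\tau]$, extended continuously by constants to $[0,1]$. These weights are Lipschitz and sum to one. Since each $1/W_m$ is bounded, $\sum_m\int\lambda_m^2/W_m\le D+C\tau$. Set
$$\hat\mu_m=\frac{n_m}{\sum_i1/g_m(Y_{mi})},\qquad T_{mk}=\frac1{n_m}\sum_i\frac{\lambda_m(Y_{mi})}{g_m(Y_{mi})}e^{-2\pi\mathrm ikY_{mi}},$$
and
$$\hat f_\tau(x)=\sum_{k\in\mathbb Z}\varphi\Big(\frac{2\pi|k|}{\Omega}\Big)\sum_m\hat\mu_mT_{mk}\,e^{2\pi\mathrm ikx}. \tag{2.3}$$
Here $\varphi(0)=1$ and $\varphi(u)=\min\{1,\frac{s}{(s+1)u}\}\,\mathbf 1\{u^s\le s+1\}$ for $u>0$.

**Two urns.** The rest of this section prepares the lower bound. Fix $0<\eta<1/2$ and an integer $L\ge10/\eta^3$, and put
$$\varepsilon=1/L,\qquad c=\varepsilon^5,\qquad \gamma=c\varepsilon^2/50,\qquad \delta=c\gamma^2/400 .$$
Let $\mathcal P$ be the convex set of densities $p$ on $[0,1]$ with $\|p-1\|_\infty\le\delta$ and $p=1$ outside $[\eta,1-\eta]$.

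Divide $[0,1]$ into $L$ equal cells, and let $n\ge L^2$. We use two urns whose balls are labelled by cells.

- The first has between $(1+\varepsilon)n$ and $(1+2\varepsilon)n$ balls, equally many for each cell.
- The second has $4n$ balls, $2n$ for each of the two end cells.

For a ball $v$, let $e_v$ be the uniform density on its cell and $E_v$ the corresponding distribution function. Let $\bar e$ be the uniform density on the union of the end cells.

Draw $V_1,\dots,V_n$ from the first urn and, independently, $S_1,\dots,S_n$ from the second, both without replacement. Given the draws and $p\in\mathcal P$, let $U_1,\dots,U_n$ be independent, with $U_i$ having density
$$(1-\varepsilon)e_{V_i}+r_i,\qquad r_i=\varepsilon+\gamma(e_{S_i}-\bar e)+p-1 . \tag{2.4}$$
This is a density, since $\int r_i=\varepsilon$ and
$$|r_i-\varepsilon|\le\gamma L+\delta\le c\varepsilon/25. \tag{2.5}$$
Call the law of $(U_1,\dots,U_n)$ $P_p$. It is exchangeable, and its marginal density is $p$.

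We shall interpolate between independent and disjoint draws. Take an urn of $T$ balls and disjoint nonempty index sets $I,J$ with $|I|+|J|\le T$.

1. Make a draw without replacement for $I$, and an independent one for $J$. Let $\mathcal M_0$ be the set of pairs $(i,j)\in I\times J$ that receive the same ball.
2. Delete each pair independently with probability $t$, leaving $\mathcal M_t$.
3. Choose $(V_I,V_J)$ uniformly among assignments whose coincidences are exactly $\mathcal M_t$.

We call this the *draw at time $t$*. By symmetry among the balls, $V_I$ and $V_J$ are independent draws at $t=0$, and they form a single draw without replacement at $t=1$. Let $F_{ij}$ be the set of balls not assigned to any index other than $i,j$. Let $F_{ij}^0$ be the same set for the initial draws.

**Lemma 2.1** *For functions $a(V_I)$ and $b(V_J)$, let $c_{ij}$ be their covariance when $V_i$ and $V_j$ are replaced by one common uniform ball from $F_{ij}$, the other balls being fixed. Then*
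$$\frac d{dt}\mathbf E_t[ab]=-\sum_{i\in I,j\in J}\mathbf E_t[w_{ij}c_{ij}],\qquad w_{ij}=\frac{|F_{ij}|}{|F_{ij}|-1}\cdot\frac{|F^0_{ij}|}{T\,\mathbf E|F^0_{ij}|}.$$

**Proof:** Let $\phi(\mathcal M)$ be the mean of $ab$ given the coincidences $\mathcal M$. Differentiating in the deletion probability of each pair gives
$$\frac d{dt}\mathbf E_t[ab]=\sum_{i,j}\mathbf E\Big[\mathbf 1\{(i,j)\in\mathcal M_0\}\big(\phi(\mathcal M_t')-\phi(\mathcal M_t'\cup\{(i,j)\})\big)\Big],$$
where the prime removes all pairs involving $i$ or $j$. Given $\mathcal M_0'$ and $\mathcal M_t'$, the indicator has mean
$$\frac{|F_{ij}^0|}{(T-|I|+1)(T-|J|+1)}=\frac{|F^0_{ij}|}{T\,\mathbf E|F^0_{ij}|}.$$
The balls of the other indices have the same law under the two sets of coincidences. Given those balls, $(V_i,V_j)$ is a uniform pair of distinct balls of $F_{ij}$ in the first case, and of equal balls in the second. The two conditional means of $ab$ differ by $-c_{ij}|F_{ij}|/(|F_{ij}|-1)$. □

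Call a Borel set $A\subset[0,1]^I$ *regular* if it is increasing, invariant under permutations of the coordinates, and unaffected by moving a coordinate within an end cell. Call $i$ *pivotal* if $A$ holds when $U_i$ is replaced by $1$ and fails when it is replaced by $0$. Under $P_p$ and given $S_I$, let $\bar a=\bar a(S_I,p)$ be the probability of $A$, and let $\nu_A=\nu_A(S_I,p)$ be the expected number of pivotal indices.

**Lemma 2.2** *If $A$ is regular, then $\nu_A\ge\frac12u\log(1/u)$ both for $u=\bar a$ and for $u=1-\bar a$.*

**Proof:** Give each ball of the first urn an independent mark, uniform on its cell. For each $i$, toss a coin. With probability $1-\varepsilon$ let $U_i$ be the mark of $V_i$, and otherwise let it be an independent variable with density $r_i/\varepsilon$. This realizes (2.4) using independent inputs of three kinds: the individual marks, the pairs (coin, alternative variable), and the vector $V_I$.

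Write $\mathrm{Ent}(Z)=\mathbf EZ\log Z-\mathbf EZ\log\mathbf EZ$. For a nonnegative function of independent inputs, $\mathrm{Ent}(Z)$ is at most the sum of the expected entropies in the separate inputs, the others being held fixed (Boucheron, Lugosi and Massart (2013), Chapter 4). Apply this to $Z=\mathbf 1_A$ or $Z=1-\mathbf 1_A$, for which $\mathrm{Ent}(Z)=u\log(1/u)$.

An input of the first two kinds affects at most one $U_i$. It contributes at most $1/e$, and it contributes nothing unless $i$ is pivotal. These inputs therefore contribute at most $2\nu_A/e$ in all.

Now fix them, and suppose that $k\ge1$ indices use marks. By symmetry, $Z$ is the indicator that their set of balls belongs to some family $\mathcal A$ of $k$-subsets of the $T$ balls. We may assume $|\mathcal A|=\binom xk$ with real $x\in[k,T]$. By the Kruskal–Katona theorem in the form of Lovász (1979, Problem 13.31), at least $\binom x{k-1}$ sets of size $k-1$ are contained in members of $\mathcal A$.

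The proportion of $k$-sets in $\mathcal A$ is $\beta=\prod_{l=0}^{k-1}(x-l)/(T-l)$, and these factors are nonincreasing in $l$. So the proportion of $(k-1)$-sets contained in members of $\mathcal A$ is at least $\beta^{1-1/k}$. If the drawn set is outside $\mathcal A$ but removing $V_i$ leaves such a $(k-1)$-set, then $i$ is pivotal. The conditional expected number of pivotal indices is thus at least
$$k(\beta^{1-1/k}-\beta)\ge\beta\log(1/\beta),$$
which is the entropy in $V_I$. Hence $u\log(1/u)\le(1+2/e)\nu_A\le2\nu_A$. □

Let $\Gamma(x,y)=\min(x,y)-xy$. For $n$ uniform NA variables, the covariance of the empirical distribution function is at most $\Gamma/n$. The next lemma shows that $p$ can be randomized almost up to this limit while keeping full negative association.

**Lemma 2.3** *There is $n_0(\eta)$ such that the following holds for $n\ge n_0(\eta)$. Let $z\mapsto p_z$ be a continuously differentiable map from a Euclidean space into $L_\infty[0,1]$, with bounded derivative and values in $\mathcal P$. Suppose that the distribution functions $H_z$ of $p_z$ satisfy*
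$$\langle\nabla_zH_z(x),\nabla_{z'}H_{z'}(y)\rangle\le(1-\eta)\,\Gamma(x,y)/n\quad\text{for all }z,z',x,y. \tag{2.6}$$
*If $\xi$ is a standard Gaussian vector, then the mixture $P=\mathbf EP_{p_\xi}$ is NA.*

**Proof:** Take bounded $h_1,h_2$ in Definition 1.1. By exchangeability, we may symmetrize them. The densities (2.4) are constant on the end cells, so we may also average them over uniform resampling of coordinates within those cells. Both operations preserve monotonicity and the covariance. Passing to level sets, it suffices to prove
$$P(A\cap B)\le P(A)P(B)$$
for regular events $A$ in $U_I$ and $B$ in $U_J$.

Let $a=a(V_I,S_I,p)$ be the conditional probability of $A$. Let $a_i(x)$ be the same probability with $U_i$ set equal to $x$. It is nondecreasing in $x$ and does not depend on $V_i$ or $S_i$. With $\mathbf E_V$ denoting the average over the first urn,
$$\bar a=\mathbf E_Va,\qquad \nu_A=\sum_i\mathbf E_V[a_i(1)-a_i(0)].$$
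Define $b,b_j,\bar b,\nu_B$ similarly. For a continuous distribution function $H$ on $[0,1]$,
$$\int a_i\,dH=a_i(1)-\int H\,da_i . \tag{2.7}$$

*Step 1: the first urn offsets the randomness of $p$, up to an exponentially small error.* Let $(V_I,V_J)$ be the draw at time $t$, and keep $(S_I,S_J)$ a draw without replacement. Independently, let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $t\,\mathrm{Id}$. Put
$$\Phi(t)=\mathbf E[a(V_I,S_I,p_\xi)\,b(V_J,S_J,p_{\xi'})],$$
so that $\Phi(1)=P(A\cap B)$.

We use the Gaussian interpolation identity $\frac d{dt}\mathbf E[h(\xi)h'(\xi')]=\mathbf E\langle\nabla h(\xi),\nabla h'(\xi')\rangle$, valid for any two $C^1$ functions $h,h'$ with bounded gradients. Its use for association goes back to Pitt (1982). Together with Lemma 2.1 and (2.7), it gives
$$\Phi'(t)=\sum_{i,j}\mathbf E\iint\Big[\langle\nabla H_\xi(x),\nabla H_{\xi'}(y)\rangle-(1-\varepsilon)^2w_{ij}\Gamma_{ij}(x,y)\Big]\,da_i(x)\,db_j(y). \tag{2.8}$$
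Here $\Gamma_{ij}(x,y)$ is the covariance of $E_v(x)$ and $E_v(y)$ for $v$ uniform on $F_{ij}$. Both are nonincreasing functions of the cell of $v$, so $\Gamma_{ij}\ge0$. Since $\nabla H_z$ vanishes outside $[\eta,1-\eta]$, the bracket is nonpositive outside $[\eta,1-\eta]^2$.

Call $(i,j)$ *good* if $|F_{ij}^0|\ge(1-\varepsilon)\mathbf E|F_{ij}^0|$ and every cell has relative frequency within $\varepsilon^2$ of $\varepsilon$ in $F_{ij}$. Both sets have at least $\varepsilon n$ elements. Up to a shift, $|F^0_{ij}|$ is hypergeometric with at most $n$ draws. Given its size, $F_{ij}$ is a uniformly random subset.

Hoeffding (1963) bounds the probability of a one-sided deviation $y$ of a hypergeometric count with $k$ draws by $e^{-2y^2/k}$. So $(i,j)$ fails to be good with probability at most $(2L+1)e^{-2cn}$.

If the frequencies were exactly equal, conditioning a uniform variable on its cell would give $\Gamma_{ij}\ge\Gamma-\varepsilon/4$. For a good pair, the frequencies change the covariance by at most $3\varepsilon$, so $\Gamma_{ij}\ge\Gamma-4\varepsilon$. On $[\eta,1-\eta]^2$ we have $\Gamma\ge\eta^2$, and therefore
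$$(1-\varepsilon)^2w_{ij}\Gamma_{ij}\ge\frac{(1-\varepsilon)^3(1-4\varepsilon/\eta^2)}{(1+2\varepsilon)n}\,\Gamma\ge\frac{1-\eta}n\,\Gamma .$$
Thus the bracket in (2.8) is nonpositive for good pairs, and it is always at most $1/n$. For large $n$,
$$P(A\cap B)\le\Phi(0)+n(2L+1)e^{-2cn}\le\Phi(0)+e^{-cn}. \tag{2.9}$$
The same computation with a constant $p$ has no Gaussian term, and gives
$$P_p(A\cap B)\le\mathbf E[\bar a(S_I,p)\,\bar b(S_J,p)]. \tag{2.10}$$

*Step 2: the second urn gives a strict gain.* Let $(S_I,S_J)$ now be the draw at time $t$ from the second urn. In this urn $w_{ij}\ge3/(16n)$, and each end cell has relative frequency in $[1/3,2/3]$ in $F_{ij}$. Changing $S_i$ from the lower to the upper cell raises $a$ by $\gamma(a_i(1)-a_i(0))$. By Lemma 2.1, for all $p,p'\in\mathcal P$,
$$\frac d{dt}\mathbf E_t[\bar a(S_I,p)\,\bar b(S_J,p')]\le-\frac{\gamma^2}{24n}\,\mathbf E_t[\nu_A(S_I,p)\,\nu_B(S_J,p')]. \tag{2.11}$$

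By (2.5), changing $(S_i,p)$ changes the density (2.4) by a factor of at most $e^{c/8}$. Hence, for all values of the arguments,
$$e^{-cn/8}P(A)\le\bar a\le e^{cn/8}P(A). \tag{2.12}$$
The same holds for $A^c$, $B$ and $B^c$.

*Step 3: no rare event.* Suppose that $A,A^c,B,B^c$ all have probability at least $e^{-cn/4}$. By (2.12) and Lemma 2.2, $\nu_A,\nu_B\ge e^{-3cn/8}/3$. Integrate (2.11) over $t\in[0,1]$ and average over independent copies $p,p'$ of $p_\xi$. This gives
$$\Phi(0)\le P(A)P(B)-\frac{\gamma^2}{216n}e^{-3cn/4}.$$
For large $n$, the gain exceeds the error in (2.9).

*Step 4: a rare event.* Suppose that $P(A)<e^{-cn/4}$. Then $\bar a\le e^{-cn/8}$, so $\nu_A\ge cn\bar a/16$ by Lemma 2.2. Fix $p,p'\in\mathcal P$ and put
$$\Psi(t)=\mathbf E_t\big[\bar a(S_I,p)\,\bar b(S_J,(1-t)p'+tp)\big].$$
The distribution functions of $p$ and $p'$ differ by at most $\delta$. By (2.7) and (2.11),
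$$\Psi'(t)\le\Big(\delta-\frac{c\gamma^2}{384}\Big)\mathbf E_t[\bar a\,\nu_B]\le0 .$$
By (2.10), $P_p(A\cap B)\le\Psi(1)\le\Psi(0)=P_p(A)P_{p'}(B)$. Averaging over independent copies $p,p'$ of $p_\xi$ proves the claim.

The case of rare $B$ is symmetric. If $A^c$ or $B^c$ is rare, apply the reflection $x\mapsto1-x$. It preserves the family $\{P_p\}$ and turns $A^c,B^c$ into regular events. Their indicators have the same covariance as those of $A,B$. □

## 3 Main Results

The assumptions of Section 2 remain in force. We first find the minimax risk for a given design, and then optimize the design.

**Theorem 3.1** *There is a constant $C$ such that, for every $0<\rho\le1$,*
$$\mathcal K(D)\le\liminf_{N\to\infty}N^{\frac s{s+1}}R_N(\rho)\le\limsup_{N\to\infty}N^{\frac s{s+1}}R_N(\rho)\le\mathcal K(D)+C\rho .$$
*The lower bound holds even if the $\mu_m(f)$ are known and the strata are exchangeable. The upper bound is obtained from the estimators (2.3), which do not use the $\mu_m(f)$, by letting $\tau\to0$.*

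**Proof:** *Upper bound.* Fix $f\in\mathcal F_\rho$ and a law in $\mathcal N(f)$. All estimates below are uniform in these choices. Let $G_m^f$ be the distribution function in stratum $m$, and let $Z_m$ be the empirical distribution function minus $G_m^f$. The $Z_m$ are independent and centred, and negative association gives
$$\mathbf EZ_m(x)^2\le G_m^f(x)(1-G_m^f(x))/n_m. \tag{3.1}$$
The weighted arithmetic–geometric mean inequality gives $u^s+s/u\ge s+1$. Hence
$$0\le1-\varphi(u)\le\frac{u^s}{s+1},\qquad u\varphi(u)\le\frac s{s+1}. \tag{3.2}$$

Let $\tilde f$ be (2.3) with $\mu_m=\mu_m(f)$ in place of $\hat\mu_m$. We have $\sum_m\mu_m\mathbf ET_{mk}=f_k$. Since $\varphi=1$ near zero, only a vanishing tail of the series for $|f_0|_s^2$ enters the bias. By (3.2),
$$\|\mathbf E\tilde f-f\|_2^2\le\frac{(Q+o(1))\,\Omega^{-2s}}{(s+1)^2}.$$

Put $\beta_m=\mu_m\lambda_m/g_m$. Integration by parts gives
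$$\mu_m(T_{mk}-\mathbf ET_{mk})=2\pi\mathrm ik\,(\beta_mZ_m)_k-(\beta_m'Z_m)_k .$$
By Parseval's identity and (3.2),
$$\|\tilde f-\mathbf E\tilde f\|_2\le\frac{s\Omega}{s+1}\Big\|\sum_m\beta_mZ_m\Big\|_2+\Big\|\sum_m\beta_m'Z_m\Big\|_2 .$$
The quantities $\mu_m(f)$ and $G_m^f$ are within $C\rho$ of their values at $f_0$. So (3.1) yields
$$\mathbf E\|\tilde f-\mathbf E\tilde f\|_2^2\le\frac{s^2\Omega^2}{(s+1)^2N}\big(D+C\tau+C\rho+o(1)\big).$$

Finally, $1/\hat\mu_m-1/\mu_m=-\int(1/g_m)'Z_m$, and both $\hat\mu_m$ and $\mu_m$ are at most $\max g_m$. Thus $\mathbf E(\hat\mu_m-\mu_m)^2\le C/N$. The $T_{mk}$ are bounded and (2.3) has $O(\Omega)$ terms, so
$$\mathbf E\|\hat f_\tau-\tilde f\|_2^2\le C\Omega/N=o(\Omega^2/N).$$
By (2.2), $\limsup N^{s/(s+1)}R_N(\hat f_\tau,\rho)\le\mathcal K(D)+C(\tau+\rho)$, with $C$ independent of $\tau$ and $\rho$. Let $\tau\to0$.

*Lower bound: the densities.* Fix $0<\tau<1/2$. Divide $[\tau,1-\tau]$ into $d$ intervals $\Delta_j$ of equal length $\ell$, with midpoints $x_j$. We shall let $N\to\infty$, then $d\to\infty$, then $\tau\to0$.

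Choose $\chi_j\in C^\infty$, supported in the interior of $\Delta_j$, with $\int\chi_j^2=1$ and $\chi_j^2\le(1+\tau)/\ell$. Let $\omega$ be a multiple of $2\pi$ nearest to $\Omega$, and put
$$\psi^0_{j1}=\sqrt2\,\chi_j\cos\omega x,\qquad \psi^0_{j2}=\sqrt2\,\chi_j\sin\omega x .$$
Let $(u_l)$ be a basis of the span of $1,g_1,\dots,g_M$ restricted to $\Delta_j$. Choose smooth $u_l^*$ supported in the interior of $\Delta_j$ with $\int u_lu_{l'}^*=\mathbf 1\{l=l'\}$. For $r=1,2$ define
$$\psi_{jr}=\psi_{jr}^0-\sum_lu_l^*\int u_l\psi^0_{jr}.$$
These functions are orthogonal to $1,g_1,\dots,g_M$. Integration by parts and the Riemann–Lebesgue lemma show that $\int u_l\psi_{jr}^0=o(1/\omega)$.

For $\theta\in\mathbb R^{2d}$, put $h_\theta=\sum\theta_{jr}\psi_{jr}$ and $f_\theta=f_0+h_\theta$. Multiplication by $e^{\pm\mathrm i\omega x}$ shifts the rapidly decreasing Fourier coefficients of $\chi_j$. Hence, uniformly in $\theta$,
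$$\|h_\theta\|_2^2=(1+o(1))|\theta|^2,\qquad |h_\theta|_s^2=(1+o(1))\,\omega^{2s}|\theta|^2,\qquad \|h_\theta\|_\infty\le C|\theta| . \tag{3.3}$$
Let $\Theta=\{|\theta|\le\varrho\}$, where $\varrho^2=(1-\tau)Q\omega^{-2s}$. For large $N$ and all $\theta\in\Theta$, we have $f_\theta\in\mathcal F_\rho$ and $\mu_m(f_\theta)=\mu_m(f_0)$. In particular, knowing the $\mu_m$ gives no information about $\theta$.

*Lower bound: the samples.* Choose $0<\eta\le\tau$ such that every $G_m$ maps $[\tau,1-\tau]$ into $[\eta,1-\eta]$. For $t\in\mathbb R^{2d}$ put
$$p_{m,t}=1+(h_t/f_0)\circ G_m^{-1}.$$
If $p_{m,t}\in\mathcal P$ and $U$ has this density, then $G_m^{-1}(U)$ has density $q_mf_t$.

Let $\kappa$ be an odd $C^1$ function with $0\le\kappa'\le1$, $|\kappa|\le2\log N$, and $\kappa(z)=z$ for $|z|\le\log N$. For $z\in\mathbb R^{2d}$ define $t_m(z)$ by
$$t_m(z)_{jr}=\theta_{jr}+\sigma_{mj}\kappa(z_{jr}),\qquad \sigma_{mj}^2=\frac{(1-\tau)^3\omega^2\ell}{2N\,W_m(x_j)} .$$
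Uniformly in $z$ and $\theta\in\Theta$, $|t_m(z)|=O(\varrho\log N)\to0$. So $p_{m,t_m(z)}\in\mathcal P$ for large $N$.

Take independent standard Gaussian vectors $\xi_1,\dots,\xi_M$ and write $t_m=t_m(\xi_m)$. Given these, generate the strata independently. For stratum $m$, draw $n_m$ variables with joint law $P_{p_{m,t_m}}$ and apply $G_m^{-1}$ to each. Since $\mathbf Et_m=\theta$, the marginal density is $q_mf_\theta$, as required.

We check (2.6) for $z\mapsto p_{m,t_m(z)}$. We have
$$\frac{\partial}{\partial z_{jr}}H_z(G_m(x))=\sigma_{mj}\,\kappa'(z_{jr})\int_0^xq_m\psi_{jr},$$
which vanishes outside $\Delta_j$. By integration by parts and the Riemann–Lebesgue lemma, uniformly in $x$,
$$\omega\Big(\int_0^xq_m\psi_{j1},\ \int_0^xq_m\psi_{j2}\Big)=\sqrt2\,q_m(x)\chi_j(x)\,(\sin\omega x,-\cos\omega x)+o(1).$$
The left side of (2.6) at $(G_m(x),G_m(y))$ is therefore zero unless $x,y$ lie in the same $\Delta_j$. In that case, by the Cauchy–Schwarz inequality, $n_m$ times it is at most
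$$(1-\tau)^3(1+\tau)\,\frac{q_m(x)q_m(y)}{q_m(x_j)^2}\,G_m(x_j)(1-G_m(x_j))+o(1).$$
By uniform continuity and positivity on $[\tau,1-\tau]$, this is at most $(1-\tau)\Gamma(G_m(x),G_m(y))$ once $d$ and then $N$ are large. Lemma 2.3 applies. Since $G_m^{-1}$ is increasing, the sample has a law in $\mathcal N(f_\theta)$.

*Lower bound: the risk.* The sample is obtained from $(t_1,\dots,t_M)$ by a randomization that does not involve $\theta$. Extend this randomization arbitrarily to all values of $(t_1,\dots,t_M)$. Projecting any estimator $\hat f$ onto the compact convex set $\{f_\theta:\theta\in\Theta\}$ gives $\hat\theta\in\Theta$ with
$$\|\hat f-f_\theta\|_2^2\ge(1+o(1))|\hat\theta-\theta|^2 .$$
Replacing $\kappa$ by the identity changes the law of $(t_m)$ by $o(1)$ in total variation, and hence changes the risk of $\hat\theta$ by $o(\varrho^2)$.

In the resulting Gaussian experiment, the precision-weighted means over the strata are sufficient. They are independent $N(\theta_{jr},\sigma_j^2)$ variables, where
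$$\sigma_j^2=\frac{(1-\tau)^3\omega^2\ell}{2N\,W(x_j)},\qquad \Sigma:=2\sum_j\sigma_j^2=(1-\tau)^3\frac{\omega^2}N\sum_j\frac{\ell}{W(x_j)} . \tag{3.4}$$
Note that $\max_j\sigma_j^2/\Sigma\le C_\tau/d$, where $C_\tau$ denotes constants independent of $d$ and $N$.

As in Pinsker (1980), take a Gaussian prior. Let the $\theta_{jr}$ be independent $N(0,v\sigma_j^2/\Sigma)$, with $v=(1-\tau)\varrho^2$. The Bayes risk is $v\Sigma/(v+\Sigma)$. Chebyshev's inequality for $|\theta|^2$ shows that $\Theta^c$ has prior probability at most $C_\tau/d$. On $\Theta^c$ the loss is at most $4|\theta|^2$, and $\mathbf E|\theta|^4\le3v^2$. Consequently, in the Gaussian experiment,
$$\sup_{\theta\in\Theta}\mathbf E|\hat\theta-\theta|^2\ge\Big(\frac1v+\frac1\Sigma\Big)^{-1}-\frac{C_\tau\varrho^2}{\sqrt d}.$$
Take the limits in the stated order. By (2.2) and (3.4), $v/(Q\Omega^{-2s})\to1$ and $\Sigma/(Q\Omega^{-2s})\to1/s$. The right side, divided by $Q\Omega^{-2s}$, thus tends to $1/(s+1)$. By (2.2), this proves the lower bound. □

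We now let the design vary. Put
$$D_*=\frac1{\pi^2}\Big(\int_0^1f_0^{2/3}\Big)^3 .$$

**Theorem 3.2** *For given $\alpha_1,\dots,\alpha_M$, the infimum of $D$ over strictly positive Lipschitz biasing functions is*
$$D_*\Big/\Big(\sum_m\sqrt{\alpha_m}\Big)^2 .$$
*This is smallest for equal allocations, where it equals $D_*/M$.*

**Proof:** Write $G_m=\sin^2(\vartheta_m/2)$, with $\vartheta_m$ increasing from $0$ to $\pi$. Then $W_m=\alpha_m\vartheta_m'^2/f_0^2$. Put $u=(\sum_m\alpha_m\vartheta_m'^2)^{1/2}$ and $\Lambda=\sum_m\sqrt{\alpha_m}$. We have
$$D=\int\frac{f_0^2}{u^2},\qquad \int u\le\sum_m\sqrt{\alpha_m}\int\vartheta_m'=\pi\Lambda .$$
Hölder's inequality gives $\int f_0^{2/3}\le D^{1/3}(\int u)^{2/3}$, so $D\ge D_*/\Lambda^2$.

Conversely, let $u_*=\pi\Lambda f_0^{2/3}/\int f_0^{2/3}$, for which $\int f_0^2/u_*^2=D_*/\Lambda^2$. Cut $[0,1]$ into consecutive intervals $B_m$ with $\int_{B_m}u_*=\pi\sqrt{\alpha_m}$. For $0<\tau<1$, define $\vartheta_m(0)=0$ and
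$$\vartheta_m'=(1-\tau)\frac{u_*\mathbf 1_{B_m}}{\sqrt{\alpha_m}}+\tau\frac{u_*}\Lambda,\qquad q_m=\frac{\vartheta_m'\sin\vartheta_m}{2f_0}.$$
Then $\vartheta_m(1)=\pi$ and $u\ge(1-\tau)u_*$. Formula (2.1) gives $D\le(1-\tau)^{-2}D_*/\Lambda^2$.

It remains to make the $q_m$ positive and Lipschitz on $[0,1]$. They are bounded above and away from zero on compact subsets of $(0,1)$. For small $t>0$, replace $q_m$ on each of $[0,t]$ and $[1-t,1]$ by its $f_0$-weighted average there. This leaves $W$ unchanged on $(t,1-t)$. On $[0,t]$ the new value is $G_m(t)/\int_0^tf_0$, so
$$\int_0^t\frac1W\le\frac{t\,(\int_0^tf_0)^2}{\alpha_mG_m(t)}\le C_\tau t .$$
The last step uses $(\int_0^tf_0^{2/3})^2\le C_\tau G_m(t)$ and the boundedness of $f_0$. The other end is treated in the same way.

The $q_m$ are now bounded above and away from zero on $[0,1]$. Approximate them almost everywhere by Lipschitz functions with the same bounds. The corresponding values of $D$ converge by dominated convergence. Finally let $t\to0$ and then $\tau\to0$. □

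The weights in (2.3) vary with the location. Doosti and Dewan (2010) use the constant weights $n_m/N$ and known $\mu_m$. When the strata share a resolution level, as they do for equal sizes, their estimator has the form
$$\check f(x)=\frac1N\sum_m\sum_i\frac{\mu_m(f)}{g_m(Y_{mi})}\,k_N(x,Y_{mi}), \tag{3.5}$$
with $k_N$ a wavelet projection kernel.

**Theorem 3.3** *For every design, every $0<\rho\le1$ and every sequence of nonrandom bounded measurable kernels $k_N$, the estimator (3.5) satisfies*
$$\liminf_{N\to\infty}N^{\frac s{s+1}}R_N(\check f,\rho)\ge\mathcal K(D_*)=M^{\frac s{s+1}}\,\mathcal K(D_*/M).$$

**Proof:** Put $\bar D=\sum_m\alpha_m^2\int1/W_m$. Use the samples from the lower bound of Theorem 3.1, with $\bar D$ in place of $D$ in the definition of $\Omega$. With $\bar t=\sum_m(n_m/N)t_m$,
$$\mathbf E[\check f(x)\mid t_1,\dots,t_M]=\int k_N(x,y)f_{\bar t}(y)\,dy .$$
By Jensen's inequality, the risk of $\check f$ is at least that of an estimator based on $\bar t$ alone. After $\kappa$ is replaced by the identity, the coordinates of $\bar t$ are independent Gaussian variables with means $\theta_{jr}$ and variances $\sum_m(n_m/N)^2\sigma_{mj}^2$.

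The argument from (3.4) onwards therefore applies with $\sum_m\alpha_m^2/W_m$ in place of $1/W$. It gives the lower bound $\mathcal K(\bar D)$. Theorem 3.2 for a single stratum gives $\int\alpha_m/W_m\ge D_*$ for each $m$, so $\bar D\ge D_*$. □

**Remark 1:** Let $s$ be an integer and let $f_0$ be smooth on $\mathbb R$ with support $[0,1]$. The densities $f_\theta$ then lie in a fixed ball of $B^s_{2,2}(\mathbb R)$. Theorem 3.2 of Doosti and Dewan (2010) bounds the expected squared $L_{p'}$-loss, $p'>2$, by $CN^{-2s/(1+2s')}$ with $s'\le s$. Our lower bound shows that this cannot hold uniformly over the ball and over NA laws. Their proof bounds the variances of the two monotone parts of $\phi_{J,k}/g_m$ by a constant, whereas at interior locations these variances have order $2^J$. Our least favourable laws change with $N$, and we make no claim about one fixed infinite sequence.

**Remark 2:** The limiting design in Theorem 3.2 with equal allocations cuts the range into intervals carrying equal shares of $\int f_0^{2/3}$. This resembles the cumulative $\sqrt f$ rule of Dalenius and Hodges (1959) for estimating a mean. For $f_0=1$, it uses
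$$g_m(x)=\sin\pi(Mx-m+1)\quad\text{on }[(m-1)/M,\ m/M],$$
and zero elsewhere. Positive biasing functions approach its coefficient $1/(\pi^2M)$. Direct sampling gives $\int_0^1x(1-x)\,dx=1/6$ for every $M$.

**Remark 3:** The upper bound uses dependence within strata only through (3.1). Theorem 3.1 therefore holds, with the same constant, for every class of within-stratum laws between NA and pairwise negative quadrant dependence. The filter is tuned to one critical frequency, as in optimal recovery from inaccurate data (Melkman and Micchelli (1979)). The estimator depends on $f_0$, $s$ and $Q$. Adaptation to these, and the positively associated case, are not treated here.
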